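# Approximating Every Map with the Fréchet Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fréchet mean has become a differentiable layer for manifold-valued networks. The known universal approximation theorems for such networks, however, draw their power from Euclidean weight matrices and activation functions. In this paper, we determine what the mean can compute without them. Consider networks of Fréchet means with fixed positive weights and constant anchor points, followed by one rescaling of the kind used in Riemannian batch normalization. On a complete Riemannian manifold, we prove that these networks are universal approximators, away from cut loci, if and only if the manifold is not flat and has irreducible holonomy. Either bounded depth or midpoints alone suffice, and arithmetic circuits are simulated with constant overhead. For hyperbolic space, we then bound derivatives of all orders independently of depth, and show that a final rescaling by $s$ approximates Lipschitz maps at the sharp rate $\Theta(1/\log s)$. We also characterize the equivariant maps computable without anchors. Two case studies apply the theory to graph convolution and to batch normalization.

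## 1 Introduction

Neural networks on hyperbolic space usually transform a feature by moving it to a tangent space and applying a matrix and an activation function there (Ganea et al., 2018; Chami et al., 2019). Lou et al. (2020) made an intrinsic operation available by differentiating through the Fréchet mean. They used it for graph aggregation and for batch normalization, and proposed using it to generalize further network operations. This leaves a basic question: which operations can be built from the Fréchet mean?

In Euclidean space, very few can, since a mean of means is again a mean. Curved spaces do not look much more promising. The weights are positive scalars, so there is no subtraction, no matrix and no coordinate on which an activation could act. In nonpositive curvature, every mean is also nonexpansive and lies in the convex hull of its arguments.

We show that, on the manifolds identified below, the only missing ingredient is one change of scale at the output. Averaging around loops rotates a signal by holonomy, and this leads to subtraction and to all matrices. Curvature then supplies multiplication. Our contributions are the following:

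- We prove that Fréchet means followed by one rescaling are universal exactly on the non-flat manifolds with irreducible holonomy. The required depth, and the overhead for simulating arithmetic circuits, depend only on the manifold.

- For hyperbolic space, we prove that every network of means extends holomorphically to the same strip, and we find the sharp tradeoff between accuracy and the final rescaling. We also identify exactly which maps can be approximated without anchors.

- We show that graph networks with Fréchet aggregation can simulate mean-aggregation message passing with no activation functions and no weight matrices, uniformly over graphs of all sizes.

- We show that replacing $k$ interleaved normalizations by a single final one can force a scale factor that is doubly exponential in $k$.

## 2 Related Work

**Networks of Fréchet Means.** ManifoldNet (Chakraborty et al., 2018) stacks weighted Fréchet means and omits activations, arguing from a contraction property of the mean. Bouza et al. (2020) observe that positive weights restrict the range of such layers. They pass to signed tangent-space combinations, and recommend an activation because layers that share a chart collapse. Alvarado (2026) surveys this cancellation for hyperbolic networks. To our knowledge, no earlier work proves an approximation theorem for networks of means.

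**Universal Approximation on Manifolds.** Kratsios & Bilokopytov (2020) and Kratsios & Papon (2021) prove universality for Euclidean networks placed between a logarithmic and an exponential map. Kratsios et al. (2021) use a Fréchet mean as the readout of a transformer. In each case a Euclidean network does the approximating, so the theorems also apply to flat spaces. In our setting, the geometry is the only source of nonlinearity.

**Borrowed Ideas.** Extracting monomials by finite differences goes back to Leshno et al. (1993) and Mhaskar (1996), and counting the oscillations of an iterated tent map is the method of Telgarsky (2016). Theorem 5.1 adapts ideas from operator means: integral representations (Kubo & Ando, 1980), holomorphic extension (Drury, 2015; Pálfia, 2014), and passage from two-point to general means by a limit (Lawson & Lim, 2011). Our main theorem has an algebraic analogue in the result of Maurer & Rhodes (1965) that words with constants represent every function on a finite simple non-abelian group.

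## 3 Background

### 3.1 Riemannian Geometry Background

Throughout, $\mathcal M$ is a smooth, connected, complete Riemannian manifold of dimension $n\ge1$.

**Normal domains:** We write $U_a$ for the complement of the cut locus of $a$. It is open and has full volume, $\log_a$ is smooth on it, and $b\in U_a$ if and only if $a\in U_b$. On a Hadamard manifold, $U_a=\mathcal M$.

**Curvature and holonomy:** We write $R$ for the curvature tensor and $R_v=R(\cdot,v)v$ for the Jacobi operator, which is symmetric. The holonomy group at $a$ consists of the parallel transports $PT$ around loops at $a$. It is *irreducible* if it preserves no nonzero proper subspace of $T_a\mathcal M$. This property does not depend on $a$.

**Fréchet mean:** For positive weights $w_l$ with sum $1$, let
$$\mu_w(x^{(1)},\dots,x^{(k)})=\operatorname*{arg\,min}_{y\in\mathcal M}\sum_l w_l\,d(x^{(l)},y)^2 .$$
We call the mean *regular* if the minimizer $\mu$ is unique, every $x^{(l)}$ lies in $U_\mu$, and the Hessian at $\mu$ is positive definite. The mean is then smooth near the given configuration. In covariant form, its derivative (Lou et al., 2020, Theorem 4.1) is
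$$D_{x^{(i)}}\mu=-\Big(\sum_l w_l\nabla_y\log_yx^{(l)}\Big)^{-1}w_i\,D_{x^{(i)}}\log_yx^{(i)}\ \Big|_{y=\mu}.\tag{1}$$

Means of points in a sufficiently small ball are regular (Afsari, 2011), as are all means on a Hadamard manifold. For $y\in U_x$, the two-point mean $x\,\#_w\,y=\exp_x(w\log_xy)$ is also regular. Indeed, its objective is a multiple of the energy of a broken geodesic from $x$ to $y$, and the minimizing geodesic is unique and free of conjugate points.

### 3.2 Hyperbolic Geometry Background

We use the hyperboloid model $\mathbb H^n=\{x:\langle x,x\rangle_{\mathcal L}=-1,\ x_0>0\}$ of curvature $-1$, with $n\geq2$. Here $\langle x,y\rangle_{\mathcal L}=-x_0y_0+\sum_{i\ge1}x_iy_i$. A *forward null vector* satisfies $\langle\xi,\xi\rangle_{\mathcal L}=0$ and $\xi_0>0$. It determines an ideal point and a Busemann function $b_\xi(x)=\log(-\langle\xi,x\rangle_{\mathcal L})$, which has unit gradient and Hessian of norm at most $1$. Closed balls are written $B(o,r)$.

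### 3.3 Mean Networks

**Mean network:** A mean network $N$ is a finite directed acyclic graph with a designated output. Its sources are the inputs $x^{(1)},\dots,x^{(t)}\in\mathcal M$ and constant points of $\mathcal M$. We call the latter *anchors*; they play the role of biases. Every other node is a Fréchet mean of its predecessors, with positive weights that do not depend on the inputs. The network is *regular on* $X\subseteq\mathcal M^t$ if all of its means are regular at every point of $X$.

**Dilation:** For $s>0$ and $x\in U_q$, let
$$\delta_{q,s}(x)=\exp_q(s\log_qx).$$
We call $s$ the *gain*. For $s<1$, this map is the mean $q\,\#_s\,x$, which we call a *contraction*. The batch normalization of Lou et al. applies the map
$$x\mapsto\exp_{\mu'}\Big(\frac{\sigma'}{\sigma}PT_{\mu\to\mu'}\log_\mu x\Big),\tag{2}$$
and $\delta_{q,s}$ is the case $\mu=\mu'=q$, $\sigma'/\sigma=s$.

## 4 Universality of the Fréchet Mean on General Riemannian Manifolds

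### 4.1 The Characterization

**Theorem 4.1.** *The following are equivalent.*

*(a) $\mathcal M$ is not flat and its holonomy group is irreducible.*

*(b) For all $t\ge1$ and $o,q\in\mathcal M$, every compact $X\subset U_o^t$, every continuous $f:X\to U_q$ and every $\epsilon>0$, there are a gain $s$ and a mean network $N:X\to U_q$, regular on $X$, such that*
$$\sup_{x\in X}d\big(\delta_{q,s}(N(x)),f(x)\big)<\epsilon .$$

*When these hold, $N$ can be chosen with depth bounded by a constant that depends only on $\mathcal M$. Alternatively, $N$ can be chosen so that every node is a midpoint $x\,\#_{1/2}\,y$.*

*Proof.* See Appendix A. ∎

For simply connected $\mathcal M$, de Rham's theorem turns (a) into the condition that $n\ge2$ and $\mathcal M$ is not a Riemannian product. Thus (a) holds for hyperbolic spaces and spheres of dimension at least two, and for complex projective spaces. It also holds for positive definite matrices of size at least two and determinant one, with the affine-invariant metric. It fails for mixed-curvature products, and for the full positive definite cone, where the determinant splits off.

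**Remark.** The cut loci impose no restriction on approximation in probability. Assume (a), and let $\nu$ be a Borel probability measure on $\mathcal M^t$ and $f:\mathcal M^t\to\mathcal M$ a Borel map. By Fubini's theorem, there are $o,q$ such that $x\in U_o^t$ and $f(x)\in U_q$ for $\nu$-almost every $x$. By Lusin's theorem, (b) then applies on a compact set of measure at least $1-\epsilon$.

### 4.2 Size of the Networks

Giving up matrices and multiplication costs only a constant factor in size.

**Theorem 4.2.** *Assume (a), and let $X,f$ be as in (b). Suppose that $\log_qf$ is computed from the coordinates of $\log_ox^{(1)},\dots,\log_ox^{(t)}$ and real constants by $S$ additions and multiplications. Then, for every $\epsilon$, the network $N$ can be built from at most $C(S+t)$ two-point means, where $C$ depends only on $\mathcal M$.*

*Proof.* See Appendix A.4. ∎

By Jackson's theorem, a map that is $C^k$ near $X$ therefore needs only $O(\epsilon^{-nt/k})$ means. This matches the classical rate for Euclidean networks with smooth activations (Mhaskar, 1996).

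## 5 Hyperbolic Mean Networks

The general theory leaves two questions, which we answer for hyperbolic space:

1. How large must the gain be?
2. What can be computed without anchors, so that the network commutes with isometries?

### 5.1 Derivatives of All Orders

The chain rule gives bounds on higher derivatives that grow with depth. The next theorem removes this dependence, along with any dependence on width, weights, anchors, dimension and the spread of the data. Let $\mathcal S=\{\tau\in\mathbb C:|\operatorname{Im}\tau|<\pi/2\}$.

**Theorem 5.1.** *Let $N$ be a mean network on $\mathbb H^n$, possibly with isometries inserted between its nodes. Let $\gamma_1,\dots,\gamma_t$ be geodesics of speed at most $1$, and let $\xi$ be a forward null vector. Then*
$$\phi(\tau)=b_\xi\big(N(\gamma_1(\tau),\dots,\gamma_t(\tau))\big)$$
*extends to a holomorphic map $\mathcal S\to\mathcal S$. In particular, $|\phi^{(k)}(\tau)|\le2\,k!\,(2/\pi)^k$ for all real $\tau$ and all $k\ge1$.*

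*Proof.* See Appendix B. ∎

The strip cannot be widened, since the identity network already produces $\phi(\tau)=\log\cosh\tau$.

### 5.2 The Sharp Approximation Rate

Fix $o\in\mathbb H^n$ and $r>0$, and give $X=B(o,r)^t$ the maximum metric. Define
$$E(s)=\sup_f\ \inf_N\ \sup_{x\in X}d\big(\delta_{o,s}(N(x)),f(x)\big),$$
where $f$ ranges over the $1$-Lipschitz maps $X\to B(o,1)$ and $N$ over mean networks of any size and depth.

**Theorem 5.2.** *There are $c,C>0$, depending only on $n,t,r$, such that for all $s\ge2$,*
$$\frac{c}{\log s}\le E(s)\le\frac{C}{\log s}.$$

*Proof.* See Appendix C. ∎

### 5.3 Networks without Anchors

An *anchor-free network* is built from its inputs by means and by operations $(y,x)\mapsto\delta_{y,s}(x)$ with fixed gain. The center $y$ is another node, as it is in batch normalization during training. On collinear inputs, such a network computes an affine combination. This and equivariance turn out to be the only constraints.

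**Theorem 5.3.** *A continuous map $f:(\mathbb H^n)^t\to\mathbb H^n$ is a locally uniform limit of anchor-free networks if and only if both of the following hold.*

1. *$f$ commutes with every isometry of $\mathbb H^n$.*
2. *There are real numbers $a_l$ with sum $1$ such that $f(\gamma(\tau_1),\dots,\gamma(\tau_t))=\gamma(\sum_la_l\tau_l)$ for every geodesic $\gamma$ and all $\tau_l\in\mathbb R$.*

*Proof.* See Appendix D. ∎

## 6 Case Studies

We now return to the two applications studied by Lou et al.

### 6.1 Graph Convolutional Networks

Consider finite graphs with nonnegative edge weights $w_{ij}$ satisfying $\sum_jw_{ij}=1$, and with vertex features $x_i$ in a fixed compact subset of $U_o$. A *message-passing network* computes
$$h_i^0=\log_ox_i,\qquad h_i^{\ell+1}=g_\ell\Big(h_i^\ell,\ \sum_jw_{ij}\,\psi_\ell(h_j^\ell)\Big),$$
and outputs $\exp_q h_i^L$. Here $g_\ell$ and $\psi_\ell$ are arbitrary continuous maps between finite-dimensional vector spaces.

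A *Fréchet graph network* keeps finitely many $\mathcal M$-valued channels at each vertex. It creates a new channel either by applying a shared mean network at each vertex, or by taking the Fréchet mean of a channel over the neighbors with weights $w_{ij}$. One dilation is applied at the output.

**Theorem 6.1.** *If $\mathcal M$ satisfies (a), then Fréchet graph networks approximate every message-passing network to any accuracy, uniformly over all graphs, features and vertices.*

*Proof.* We use the attainable maps of Appendix A.3, taking $X$ to be the set of all graphs with features and a marked vertex. The coordinates of $h^0$ are attainable. By Lemma A.4, continuous functions of attainable functions are attainable by vertexwise operations. By Lemma A.1, whose error is uniform in the number of points, Fréchet aggregation turns an attainable function $h_i$ into the attainable function $\sum_jw_{ij}h_j$. Induction on $\ell$ shows that $h^L$ is attainable at $q$. ∎

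### 6.2 Batch Normalization

The gain in Theorem 4.1 need not be supplied by hand, since batch statistics find it.

**Corollary 6.2.** *Let $\mathcal M$ be a Hadamard manifold satisfying (a), let $X,f$ be as in (b), and fix a finite batch in $X$ on which $f$ is not constant. Then $\delta_{q,s}$ can be replaced by the map (2), where $\mu,\sigma^2$ are the Fréchet mean and variance of $N$ on the batch and $\mu',\sigma'^2$ are those of $f$.*

*Proof.* Take $q=\mu'$, so that $u=\log_qf$ sums to zero on the batch. Appendix A.4 gives networks $N_j=\exp_q(u_j/s_j)$ with $u_j\to u$ uniformly and $s_j\to\infty$. By Lemma A.1, their batch means satisfy $s_j\,d(\mu_j,q)\to0$. Hence $s_jPT_{\mu_j\to q}\log_{\mu_j}N_j\to u$ uniformly, and $s_j\sigma_j\to\sigma'$. Substituting into (2) gives uniform convergence to $f$. ∎

In Euclidean space, dilations between the layers of a mean network can be moved to the end at a cost that is only exponential in the depth. In hyperbolic space, the cost can be doubly exponential.

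**Theorem 6.3.** *On $\mathbb H^n$, there are $c>0$ and a one-input block $G=\delta_{o,s_0}\circ N_0$ mapping $B(o,3)$ into itself, with the following property. For all large $k$, if $N$ is any mean network and $\delta_{o,s}\circ N$ is within $1/2$ of the $k$-fold composition $G^k$ on $B(o,3)$, then $s\ge\exp(c\,2^k)$.*

*Proof.* Fix a unit vector $e\in T_o\mathbb H^n$. Let $\ell(x)=\langle e,\log_ox\rangle$, which is $1$-Lipschitz, and let $\gamma(\tau)=\exp_o(\tau e)$. By Theorem 4.1, we can choose $G$ within $1/2$ of
$$x\mapsto\exp_o\big(\max\{2-4|\ell(x)|,-2\}\,e\big)$$
on $B(o,3)$. Then $G$ takes values in $B(o,5/2)$. Moreover, $\ell\circ G\le-1$ where $|\ell|\ge1$, and $\ell\circ G\ge1$ where $\ell=0$.

By induction and the intermediate value theorem, $\ell\circ G^k\circ\gamma$ is alternately at most $-1$ and at least $1$ at $2^k+1$ points of $[-1,1]$. Hence $\ell\circ\delta_{o,s}\circ N\circ\gamma$ alternates in sign at these points, with magnitude at least $1/2$. Its distance from every polynomial of degree at most $m=2^k-1$ is therefore at least $1/2$. For large $k$, Lemma C.1 forces $s>\kappa^m$. ∎

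## 7 Conclusion and Future Work

We have shown that the Fréchet mean, with anchors and one change of scale, is a universal primitive exactly when the manifold is curved and has irreducible holonomy. In hyperbolic space, added depth cannot make a network of means any rougher. This determines the price of accuracy and gives a reason, absent in Euclidean space, to normalize between layers.

These results concern representation, and they do not show that training finds the networks constructed here. Future work could determine how the constants depend on the dimension, and extend Theorems 5.2 and 5.3 to other symmetric spaces.

## Appendix A: Proof of Universality

Until the last two steps of Section A.4, we assume (a). We fix a point $p$ at which $R\ne0$ and write $T=T_p\mathcal M$. In particular, $n\ge2$.

### A.1 Linear Maps from Holonomy

**Lemma A.1.** *In normal coordinates at any fixed point, if $|u_l|\le r$ for all $l$ and $r$ is small, then*
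$$\mu_w(u_1,\dots,u_k)=\sum_lw_lu_l+O(r^2),$$
*uniformly in $k$ and $w$.*

*Proof.* The objective at the origin is at most $r^2$. So some $u_l$ is within distance $r$ of $\mu$, and $|\mu|\le2r$. In these coordinates, $\log_yu=u-y+O(|u|^2+|y|^2)$. Substitute this into $\sum_lw_l\log_\mu u_l=0$. ∎

A *gadget* is a one-input network $G$ of two-point means that is regular near $p$ and satisfies $G(p)=p$.

**Lemma A.2.** *For every $A\in\operatorname{End}(T)$, there is a gadget whose differential at $p$ is a positive multiple of $A$. Its size can be bounded independently of $A$.*

*Proof.* Let $\mathcal C$ be the set of positive multiples of differentials of gadgets. It contains $0$ and $I$. It is closed under products, by composition, and under sums, by Lemma A.1. We show that $\mathcal C=\operatorname{End}(T)$.

(1) **Differentiating one midpoint.** For small $v\in T_a\mathcal M$, the map $H_v(x)=x\,\#_{1/2}\exp_a(2v)$ sends $a$ to $\exp_av$. Its differential sends $u$ to $Y(1)$, where $Y$ is the Jacobi field along $\tau\mapsto\exp_a(\tau v)$ with $Y(0)=u$ and $Y(2)=0$. In a parallel frame, $Y''+(R_v+O(|v|^3))Y=0$, so
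$$Y(\tau)=\Big(1-\frac\tau2\Big)u+\Big(\frac{2\tau}3-\frac{\tau^2}2+\frac{\tau^3}{12}\Big)R_vu+O(|v|^3|u|).$$
Therefore, locally uniformly in $a$,
$$2\,DH_v(a)=PT_{a\to\exp_av}\big(I+\tfrac12R_v+O(|v|^3)\big).\tag{3}$$

(2) **The closure $\overline{\mathcal C}$ contains the holonomy group.** Divide a geodesic polygon based at $p$ into $m$ segments of length $O(1/m)$, and compose the corresponding maps $H_v$. The result is a gadget. By (3), $2^m$ times its differential is within $O(1/m)$ of the parallel transport around the polygon. Transport around a piecewise smooth loop is a limit of transports around inscribed polygons. Hence $\overline{\mathcal C}$ contains the closure $\mathcal H\subseteq O(T)$ of the holonomy group.

(3) **$\mathcal C$ is a linear space.** Since $\mathcal H$ is irreducible and $n\ge2$, it fixes no nonzero vector. So its Haar average $\int_{\mathcal H}h\,dh$ is zero. A linear functional that is nonnegative on $\overline{\mathcal C}$ is then nonnegative on $\mathcal H$ with integral zero, and must vanish at $I$. By the separation theorem, $-I\in\overline{\mathcal C}$.

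Since $\overline{\mathcal C}$ is a convex cone closed under products, it is a linear space. A dense convex subset of a finite-dimensional vector space is the whole space. Thus $\mathcal C=\overline{\mathcal C}$, and $\mathcal C$ is an algebra.

(4) **$\mathcal C$ contains the Jacobi operators.** Move from $p$ to $\exp_p(\eta v)$ by one midpoint, and return by another. By (3), four times the differential of this gadget is $I+\eta^2R_v+O(\eta^3)$. Subtracting $I$, dividing by $\eta^2$ and letting $\eta\to0$ gives $R_v\in\mathcal C$.

(5) **These operators generate everything.** The algebra generated by $\mathcal H$ and the $R_v$ is closed under transposition. By the double commutant theorem, it suffices to show that its commutant consists of scalars. The commutant is also closed under transposition, and its symmetric elements are scalars by irreducibility.

Suppose it contains a nonzero skew operator $J$. Then $J^2$ is a negative scalar, and we rescale so that $J^2=-I$. Because $J$ commutes with holonomy, it extends to a parallel orthogonal complex structure, making $\mathcal M$ Kähler. Because $J$ commutes with $R_v$, we have
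$$\langle R(Jv,v)v,Jv\rangle=\langle JR_vv,Jv\rangle=0\qquad\text{for all }v\in T.$$
A Kähler curvature tensor whose holomorphic sectional curvatures all vanish is zero (Kobayashi & Nomizu, 1969, Chapter IX, Proposition 7.1). This contradicts the choice of $p$. Hence $\mathcal C=\operatorname{End}(T)$.

(6) **Bounding the size.** Fix gadgets for the $2n^2$ signed matrix units. Every $A$ is a positive combination of these matrices. So a chain of two-point means of the fixed gadgets, with suitable weights, realizes a positive multiple of $A$. ∎

### A.2 Nonlinearity of Every Order

**Lemma A.3.** *For every $k\ge1$, there are points $c$ and $b\in U_c$ such that $\Phi_{bc}=\log_c\circ\exp_b$ satisfies $D^k\Phi_{bc}(0)\ne0$.*

*Proof.* Suppose instead that $D^k\Phi_{bc}(0)=0$ for all $b,c$ in a small open convex ball $B$ about $p$.

(1) **The transition maps are polynomial.** For every geodesic $\gamma$ in $B$, the $k$-th derivative of $\log_c\gamma(\tau)$ vanishes identically, as we see by taking $b=\gamma(\tau)$. Taylor's formula along rays shows that $\Phi_{bc}$ is a polynomial map on $\log_bB$. So is its inverse $\Phi_{cb}$. The chain rule then exhibits $\det D\Phi_{bc}$ as an invertible polynomial, so it is constant.

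(2) **Normal coordinates preserve volume.** Let $\theta_b(x)$ be the Jacobian determinant of $\exp_b$ at $\log_bx$. By step (1), $\theta_b/\theta_c$ is constant on $B$. The expansion
$$\theta_b(\exp_bv)=1-\tfrac16\operatorname{Ric}(v,v)+O(|v|^3)$$
gives $d\theta_b(b)=0$, and hence $d\theta_c(b)=0$ for all $b,c\in B$. Thus $\theta_c\equiv1$ on $B$, and the same expansion gives $\operatorname{Ric}=0$ on $B$.

(3) **The curvature vanishes.** Along a unit-speed geodesic $\gamma$ from $p$, let $W(r)$ be the shape operator of the distance sphere. Since $\theta_p\equiv1$, we have $\operatorname{tr}W=(n-1)/r$. Taking the trace of the Riccati equation $W'+W^2+R_{\gamma'}=0$ gives $\operatorname{tr}W^2=(n-1)/r^2$. Equality in the Cauchy–Schwarz inequality forces $W=I/r$, so $R_{\gamma'}=0$. Letting $r\to0$ in every direction gives $R=0$ at $p$, a contradiction. ∎

### A.3 Attainable Maps

Let $X$ be any set, and regard the inputs and nodes of a network as maps $X\to\mathcal M$. A bounded map $u:X\to T_a\mathcal M$ is *attainable at $a$* if there are regular networks $N_j$ and gains $s_j\to\infty$ such that
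$$N_j=\exp_a(u_j/s_j),\qquad u_j\to u\ \text{ uniformly on }X.$$
A real function $h$ is attainable if $he$ is attainable at $p$, for a fixed unit vector $e\in T$. A finite family is attainable if, for each $j$, the required nodes belong to one common network. Different members may have different gains.

We use three immediate facts.

- **Limits.** By a diagonal argument, attainability with given bounds on depth and size is preserved by uniform limits. It is also preserved by positive scalar multiples.
- **Contractions.** If a network $N$ takes values in a compact subset of $U_a$, then $\log_aN$ is attainable at $a$ through the single extra node $\delta_{a,1/s}\circ N$. In the same way, one contraction lets us increase any gain.
- **Differentials.** Let $G$ be a one-input network that is regular near $a$. If $u$ is attainable at $a$, then $DG(a)u$ is attainable at $G(a)$, by Taylor's theorem.

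**Lemma A.4.** *There is a constant $C=C(\mathcal M)$ such that an attainable family remains attainable after adjoining any of the following, with depth increased by at most $C$.*

*(i) The map $v+\sum_{i=1}^kA_iu_i$, at any point $b$. Here the $u_i$ are members of the family, the $A_i$ are linear maps into $T_b\mathcal M$, and $v\in T_b\mathcal M$.*

*(ii) The function $h^k$, for a real member $h$ and $k\ge1$.*

*(iii) The function $g(h_1,\dots,h_k)$, for real members $h_i$ and continuous $g:\mathbb R^k\to\mathbb R$.*

*Operations (i) and (ii) add at most $Ck$ nodes. If the depth bound is dropped, all added nodes can be two-point means, with the same bounds on their number.*

*Proof.* (1) **Moving the base point.** Let $b\in U_a$ with $b\ne a$. Extend the minimizing geodesic from $a$ through $b$ slightly, to a point $c\in U_a$. A suitable contraction toward $c$ sends $a$ to $b$, and it is a local diffeomorphism on $U_c$. For arbitrary $a$ and $b$, we pass through a point of $U_a\cap U_b$. So at most two nodes send $a$ to $b$ with invertible differential.

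(2) **Proof of (i).** By step (1), we may assume that all base points are $p$, after composing the $A_i$ with invertible linear maps. Lemma A.2 makes each $A_iu_i$ attainable, and the anchors $\exp_p(v/s)$ attain $v$. Contract so that all $k+1$ gains are equal, and take the mean with equal weights. By Lemma A.1, this attains the sum. For the last assertion of the lemma, replace this mean by a chain of two-point means with the same differential.

(3) **Proof of (ii).** Take $\Phi=\Phi_{bc}$ from Lemma A.3, and choose $v$ with $z=D^k\Phi(0)(v,\dots,v)\ne0$. By (i), there are nodes $\exp_by_j$ with $s_jy_j\to hv$ uniformly.

Fix a large $j$, so that $y_j$ is uniformly small. For $0\le\lambda\le1$, contracting toward $b$ gives the node $\exp_b(\lambda y_j)$. Contracting this node toward $c$ attains $\Phi(\lambda y_j)$. By (i), for $0<\eta\le1/k$ we can therefore attain
$$\frac{s_j^k}{\eta^k}\sum_{i=0}^k(-1)^{k-i}\binom ki\Phi(i\eta\,y_j)$$
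by appending $O(k)$ nodes, of bounded depth, to the $j$-th network. As $\eta\to0$, this expression converges uniformly to $D^k\Phi(0)(s_jy_j,\dots,s_jy_j)$. As $j\to\infty$, that converges uniformly to $h^kz$. The existing nodes are unchanged throughout, so $h^kz$ is attainable together with the original family. One more use of (i) maps $z$ to $e$.

(4) **Proof of (iii).** The $h_i$ are bounded, so by the Weierstrass theorem we may assume that $g$ is a polynomial. Every polynomial is a linear combination of powers of affine functions. Apply (i), (ii) and (i) in turn, treating all terms in parallel. ∎

### A.4 Proofs of Theorems 4.1 and 4.2

(1) **Sufficiency, with bounded depth.** Each $\log_ox^{(l)}$ is attainable by a contraction, so its coordinates are attainable by (i). The coordinates of $\log_qf$ are continuous functions of these on a compact set, and extend continuously to $\mathbb R^{nt}$. By (iii) and (i), $\log_qf$ is attainable at $q$ with depth bounded in terms of $\mathcal M$. For large $j$, we then have $\delta_{q,s_j}\circ N_j=\exp_qu_j$, and this converges uniformly to $f$.

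(2) **Midpoints.** Repeat step (1) using only two-point means, and fix a network and gain with error below $\epsilon/2$. The output depends continuously on the weights, uniformly on the compact set $X$. So we may replace all weights by nearby dyadic rationals. For dyadic $w$, the point $x\,\#_w\,y$ is obtained by repeated bisection.

(3) **Proof of Theorem 4.2.** The input coordinates cost $O(t)$ nodes. Each addition costs $O(1)$ nodes by (i). So does each multiplication, by (i), (ii) and the identity $4hh'=(h+h')^2-(h-h')^2$. Lemma A.4 keeps the earlier members of the family, so nothing is recomputed. Assembling the output costs $O(1)$ further nodes.

It remains to show that (b) fails when (a) does. We take $t=1$ and $o=q$, and write $F=\delta_{o,s}\circ N$.

(4) **Flat manifolds.** In flat local coordinates, the equation $\sum_lw_l\log_\mu x^{(l)}=0$ is affine. Hence regular means are locally affine, as are dilations. Let $X$ be a closed ball in a flat chart about $o$, and let $f$ be a non-affine map from $X$ into that chart. Any $F$ close enough to $f$ takes values in the chart, and is therefore affine on $X$. So $f$ is not a uniform limit of such maps.

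(5) **Reducible holonomy.** In this case there is a parallel field $P$ of orthogonal projections, with $P\ne0,I$, and $\mathcal M$ is locally a Riemannian product along $\operatorname{im}P\oplus\ker P$. The Jacobi operators commute with $P$, so $PY$ is a Jacobi field whenever $Y$ is.

Both partial derivatives of $\log_yx$ are initial derivatives of Jacobi fields with prescribed endpoint values. They therefore commute with $P$, and so does the differential of $\exp$. By formula (1) and the chain rule, $DF\circ P=P\circ DF$.

Let $X$ be a product of closed balls in a product chart about $o$. If $F(X)$ lies in this chart, then $F(x_1,x_2)=(F_1(x_1),F_2(x_2))$. A map into the chart whose second component depends on $x_1$ is not a uniform limit of such maps. ∎

## Appendix B: Proof of Theorem 5.1

Extend $Q(z)=-\langle z,z\rangle_{\mathcal L}$ to $\mathbb C^{n+1}$ as a polynomial. Let
$$\Omega=\{a\in\mathbb R^{n+1}:Q(a)>0,\ a_0>0\},\qquad\mathcal T=\Omega+i\,\mathbb R^{n+1}.$$
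The tube $\mathcal T$ is an open convex cone. A point $z$ lies in it exactly when $\operatorname{Re}(-\langle\xi,z\rangle_{\mathcal L})>0$ for every forward null $\xi$.

(1) **The map $\iota(z)=z/Q(z)$ preserves $\mathcal T$.** Let $z=a+ib\in\mathcal T$ and $m=-\langle a,b\rangle_{\mathcal L}$, so that $Q(z)=Q(a)-Q(b)+2im$. If $m=0$, then $Q(b)\le0$. Hence $Q(z)\ne0$ in all cases. Direct expansion gives
$$\operatorname{Re}\iota(z)=\frac{(Q(a)-Q(b))\,a+2m\,b}{|Q(z)|^2},\qquad Q(\operatorname{Re}\iota(z))=\frac{Q(a)}{|Q(z)|^2}>0.$$
Since $\mathcal T$ is connected and $\iota$ fixes $\mathbb H^n$, we conclude that $\operatorname{Re}\iota(z)\in\Omega$.

(2) **Two-point means extend to $\mathcal T$.** For $0<w<1$, define
$$M_w(x,y)=\frac{\sin\pi w}{\pi}\int_0^\infty\lambda^{w-1}\,\iota\big(\iota(x)+\lambda\,\iota(y)\big)\,d\lambda .$$
Locally uniformly, the integrand is $O(\lambda^{w-1})$ at $0$ and $O(\lambda^{w-2})$ at infinity. So $M_w$ is a holomorphic map $\mathcal T\times\mathcal T\to\mathcal T$.

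Every unit-speed geodesic has the form $\gamma(\tau)=e^\tau\zeta+e^{-\tau}\zeta'$, with forward null vectors satisfying $Q(\alpha\zeta+\beta\zeta')=\alpha\beta$. On this plane, $\iota(\alpha\zeta+\beta\zeta')=\zeta/\beta+\zeta'/\alpha$. The identity
$$\frac{\sin\pi w}{\pi}\int_0^\infty\frac{\lambda^{w-1}}{\alpha+\lambda\beta}\,d\lambda=\alpha^{w-1}\beta^{-w}$$
now gives $M_w(\gamma(\tau),\gamma(\tau'))=\gamma((1-w)\tau+w\tau')$. Thus $M_w$ extends $\#_w$.

(3) **Tame curves.** Call a curve $\mathbb R\to\mathbb H^n$ *tame* if it extends to a holomorphic map $\mathcal S\to\mathcal T$. A geodesic of speed $v\le1$ is tame, since $\operatorname{Re}\gamma(\tau)=\cos(v\operatorname{Im}\tau)\,\gamma(\operatorname{Re}\tau)$. This includes constants. Isometries are linear and preserve $\mathcal T$, so they preserve tameness. By step (2), so do two-point means.

For a tame curve $c$, the principal logarithm $\log(-\langle\xi,c\rangle_{\mathcal L})$ maps $\mathcal S$ into $\mathcal S$. It therefore suffices to show that the output of $N$ is tame.

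(4) **Pointwise limits of tame curves are tame.** Suppose that tame curves $c_j$ converge pointwise on $\mathbb R$. By the theorems of Montel and Vitali, the maps $\log(-\langle\xi,c_j\rangle_{\mathcal L})$ converge locally uniformly on $\mathcal S$. Each limit is real on $\mathbb R$, so by the maximum principle it takes values in the open strip $\mathcal S$. Forward null vectors span $\mathbb R^{n+1}$. Hence the $c_j$ converge to a holomorphic map, and its values lie in $\mathcal T$.

(5) **General means.** In a locally compact Hadamard space, the cyclic proximal point algorithm converges to the weighted Fréchet mean (Bačák, 2014). Starting from $y=x^{(1)}$, its $j$-th cycle applies the update $y\leftarrow y\,\#_{2w_l/(j+2w_l)}\,x^{(l)}$ for each $l$. These weights do not depend on the points. By steps (3) and (4), a mean of tame curves is tame. So every node of $N$ is tame.

(6) **The derivative bound.** The Taylor coefficients of $\phi$ at a real point $\tau$ are real. For $r<\pi/2$, this gives
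$$\frac{\phi^{(k)}(\tau)}{k!}\,r^k=\frac1\pi\int_0^{2\pi}\operatorname{Im}\phi(\tau+re^{i\theta})\sin k\theta\,d\theta .$$
The right side has absolute value at most $\frac1\pi\cdot\frac\pi2\cdot4=2$. Let $r\to\pi/2$. ∎

## Appendix C: Proof of Theorem 5.2

We use three classical facts (DeVore & Lorentz, 1993).

- A function that is holomorphic and bounded by $1$ inside an ellipse with foci $\pm a$ is within $C\rho^{-m}$, on $[-a,a]$, of a polynomial of degree at most $m$. Here $C$ and $\rho>1$ depend only on the ellipse.
- The distance on $[-a,a]$ from $|\tau|$ to the polynomials of degree at most $m$ is at least $ca/m$.
- A periodic Lipschitz function is within $O(1/m)$ of a trigonometric polynomial of degree at most $m$. Taking products of Jackson kernels gives the same statement in several variables.

### C.1 The Lower Bound

**Lemma C.1.** *For each $a>0$, there are $C$ and $\kappa>1$ with the following property. Let $N$ be a mean network, $\gamma$ a unit-speed geodesic, and $e\in T_o\mathbb H^n$ a unit vector. Suppose that $F(\tau)=\delta_{o,s}(N(\gamma(\tau),\dots,\gamma(\tau)))$ lies in $B(o,3)$ for $|\tau|\le a$. If $s\le\kappa^m$, then $\langle e,\log_oF\rangle$ is within $C\kappa^{-m}$, on $[-a,a]$, of a polynomial of degree at most $m$.*

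*Proof.* Fix an ellipse with foci $\pm a$ whose closure lies in $\mathcal S$, and let $\kappa=\sqrt\rho$. After appending a contraction to $N$, we may assume that $s=\kappa^m$. Choose $\xi$ with $b_\xi(o)=0$ and $\nabla b_\xi(o)=e$, and let $\phi$ be as in Theorem 5.1. Along the segment, $N$ stays within $3/s$ of $o$. The Hessian bound for $b_\xi$ therefore gives
$$|s\phi-\langle e,\log_oF\rangle|\le\frac{9}{2s}.$$
The function $\phi-\phi(0)$ maps $\mathcal S$ into itself and fixes $0$. By the Schwarz–Pick lemma, it is bounded on the ellipse by a constant depending only on $a$. So $s\phi$ is within $Cs\rho^{-m}=C\kappa^{-m}$ of a polynomial of degree at most $m$. ∎

Now take
$$f(x)=\exp_o\big(\min\{d(o,x^{(1)}),1\}\,e\big),\qquad\gamma(\tau)=\exp_o(\tau e),\qquad a=\min\{r,1\}.$$
Suppose that $\delta_{o,s}\circ N$ approximates $f$ with error $\epsilon\le1$. Since $\log_o$ is $1$-Lipschitz, $\langle e,\log_oF(\tau)\rangle$ is within $\epsilon$ of $|\tau|$ on $[-a,a]$. Let $m=\lceil\log s/\log\kappa\rceil+m_0$. For a sufficiently large constant $m_0$, Lemma C.1 gives
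$$\epsilon\ge\frac{ca}m-C\kappa^{-m}\ge\frac{ca}{2m}.$$
This proves the lower bound.

### C.2 The Upper Bound

Let $\mathcal N$ be the uniform closure of the mean networks on $X$. It is closed under means, and under composition with locally uniform limits of one-input networks. Call $h:X\to\mathbb R$ *realizable* if $\gamma\circ h\in\mathcal N$ for every unit-speed geodesic $\gamma$. Unlike attainability, this notion allows no loss of scale.

(1) **Horospherical projections are limits of networks.** Let $\Psi_\xi^L$ move every point a distance $L$ toward the ideal point $\xi$. It is the locally uniform limit of the contractions $\delta_{c,\,1-L/d(o,c)}$ as $c\to\xi$, and so it is $1$-Lipschitz.

Let $\gamma$ run from $\xi$ to $\xi'$, parametrized so that $b_\xi(\gamma(\tau))=\tau$. Points on a common horosphere approach each other under $\Psi_\xi^L$, so $d(\Psi_\xi^Lx,\gamma(b_\xi(x)-L))\to0$ locally uniformly as $L\to\infty$. Applying $\Psi_{\xi'}^L$ gives $\Psi_{\xi'}^L\circ\Psi_\xi^L\to\gamma\circ b_\xi$.

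(2) **Closure properties.** Suppose that $\gamma\circ h\in\mathcal N$ for one unit-speed geodesic $\gamma$. If $\tilde\gamma$ has the same initial ideal point or the same final ideal point, then step (1), followed by a flow along $\tilde\gamma$, gives $\tilde\gamma\circ h\in\mathcal N$. Any two oriented geodesics are connected by at most three such changes of one endpoint. Hence $h$ is realizable.

It follows that constants and the functions $b_\xi(x^{(l)})$ are realizable. The realizable functions are closed under negation, addition of constants, convex combinations and uniform limits. They are also closed under $h\mapsto\log\cosh h$, because $b_\xi(\gamma(\tau))=\log\cosh\tau$ for $\gamma(\tau)=(\cosh\tau,\sinh\tau,0,\dots)$ and $\xi=(1,0,1,0,\dots)$.

(3) **Cosines.** Let $h$ be realizable with $|h|\le5$, and let $\omega\ge1$. Put
$$\beta(y)=\log\cosh(y+\pi/\omega)-2\log\cosh y+\log\cosh(y-\pi/\omega).$$
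By step (2), $\beta(h-y)/4$ is realizable for every $y\in\mathbb R$. The function $\beta$ is the convolution of $\operatorname{sech}^2$ with $(\pi/\omega-|y|)_+$, so $0\le\beta(y)\le Ce^{-2|y|}$. At frequency $\omega$, these two factors have Fourier transforms $\pi\omega/\sinh(\pi\omega/2)$ and $4/\omega^2$. Hence
$$\cos\omega h=\frac{\omega\sinh(\pi\omega/2)}{4\pi}\int_{\mathbb R}\beta(h-y)\cos\omega y\,dy .$$
Restricting the integral to $|y|\le2\omega$ changes the right side by at most $Ce^{-2\omega}$. The restricted integral is $16\omega$ times an average of realizable functions. So $\cos\omega h$ is within $Ce^{-2\omega}$ of $\Gamma h'$, where $h'$ is realizable and $\Gamma\le C\omega^2e^{\pi\omega/2}$.

(4) **Lipschitz functions.** Choose linearly independent forward null vectors $\xi_0,\dots,\xi_n$, and let $D=(n+1)t$. For a small fixed $\alpha\in(0,1]$, the realizable functions $\alpha\,b_{\xi_i}(x^{(l)})$ are the coordinates of a bi-Lipschitz embedding $z:X\to[-1,1]^D$.

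Write $\log_of=\sum_iu_ie_i$ in an orthonormal basis. Each $u_i$ extends to a bounded, $2\pi$-periodic Lipschitz function of $z$, with bounds independent of $f$. It is therefore within $C/m$ of a sum of $O(m^D)$ terms $c_k\cos(\langle k,z\rangle+\theta_k)$, with $|c_k|\le C$, $\|k\|_\infty\le m$ and $|\theta_k|\le\pi$.

With $\omega=Dm$, each function $(\langle k,z\rangle+\theta_k)/\omega$ is realizable and bounded by $5$. By step (3), there is a constant $C_1$ such that, whenever $s\ge e^{C_1m}$, there are realizable functions $h_i$ with
$$\Big|u_i-\frac sn\,h_i\Big|\le\frac Cm .$$

(5) **Assembling the output.** Let $N\in\mathcal N$ be the equally weighted mean of the $n$ points $\exp_o(h_ie_i)$. Since $|h_i|\le C/s$, Lemma A.1 gives
$$s\log_oN=\log_of+O(1/m+1/s).$$
We approximate $N$ by an actual network, keeping $s$ fixed, and take $m=\lfloor\log s/C_1\rfloor$. As $\exp_o$ is Lipschitz on bounded sets, this gives $E(s)\le C/\log s$ for large $s$. For the remaining $s$, the constant network $o$ gives $E(s)\le1$. ∎

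## Appendix D: Proof of Theorem 5.3

Every anchor-free network satisfies both conditions, and they pass to limits. For the converse, equivariance lets us fix $x^{(1)}=o$. Write $v_l=\log_ox^{(l)}\in\mathbb R^n$, and work on a compact set $\mathcal K=\{\max_l|v_l|\le r\}$. Let $V$ be the uniform closure on $\mathcal K$ of the maps $\log_oF$, where $F$ is an anchor-free network. It contains each $v_l$, and we must show that it contains $\log_of$.

(1) **$V$ is a linear space closed under the curvature tensor.** Dilations about $x^{(1)}$ give positive multiples, and the node $\delta_{F,2}(x^{(1)})$ gives $-\log_oF$. The midpoint of two points of the hyperboloid is their normalized sum. Expanding it in normal coordinates gives
$$u\,\#_{1/2}\,v=\frac{u+v}2+\frac{\langle u,v\rangle v-|v|^2u}{12}+\frac{\langle u,v\rangle u-|u|^2v}{12}+O(|u|^5+|v|^5).$$
Apply this to $\eta u,\eta v$ with $u,v\in V$, and let $\eta\to0$. The linear term shows that $V$ is closed under sums. Subtracting it shows that the cubic term lies in $V$. Taking the part that is odd in $u$ gives $\langle u,v\rangle v-|v|^2u\in V$.

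Polarize in $v$, and subtract the same expression with $u$ and $v$ exchanged. We obtain
$$(u\wedge v)w:=\langle v,w\rangle u-\langle u,w\rangle v\in V\qquad\text{for all }u,v,w\in V.$$

(2) **Multiplying by invariant functions.** Fix $i,j$. Let $\omega=v_i\wedge v_j$ and $\Delta=|v_i|^2|v_j|^2-\langle v_i,v_j\rangle^2$. Since $\omega$ is skew of rank at most two,
$$\omega\,(a\wedge b)\,\omega=\langle\omega a,b\rangle\,\omega,\qquad\omega^2v_i=-\Delta v_i .$$
By the first identity, the subspace $\omega V\subseteq V$ is a module over the algebra $\mathcal A$ generated by the $O(n)$-invariant functions $\langle\omega a,b\rangle$, with $a,b\in V$.

These functions include $\langle\omega v_j,v_i\rangle=\Delta$ and $\langle\omega^2v_i,b\rangle=-\Delta\langle v_i,b\rangle$. Where $\Delta\ne0$, they therefore determine every $\langle v_i,v_k\rangle$, and also
$$\langle v_i,(v_k\wedge v_i)v_l\rangle=\langle v_i,v_l\rangle\langle v_i,v_k\rangle-|v_i|^2\langle v_k,v_l\rangle .$$
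So they determine the Gram matrix, and hence the $O(n)$-orbit. By the Stone–Weierstrass theorem, the closure of $\mathcal A$ contains every continuous invariant function supported in $\{\Delta\ne0\}$. For every such function $g$, we get $gv_i=-(g/\Delta)\,\omega^2v_i\in V$. Then, for every $k$,
$$gv_k=(v_k\wedge v_i)\frac{g\,v_i}{|v_i|^2}+\frac{g\,\langle v_k,v_i\rangle}{|v_i|^2}\,v_i\in V .$$

(3) **Patching.** The map $u=\log_of-\sum_la_lv_l$ is continuous and equivariant, and it vanishes on collinear configurations. At each configuration, it is fixed by the orthogonal maps that fix every $v_l$, so it lies in their span.

Thus each orbit has an invariant neighborhood on which $u$ is within $\epsilon$ of a combination of the $v_l$ with constant coefficients. For a collinear orbit, we take the zero combination. For any other orbit, we shrink the neighborhood so that some $v_i\wedge v_j$ is nonzero on it. A finite invariant partition of unity on $\mathcal K$, together with step (2), produces an element of $V$ within $\epsilon$ of $u$. Hence $u\in V$, and so $\log_of\in V$. ∎
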